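# First-Order Reducts of Unary Algebras Realise Every Polynomial-Time Turing Degree in NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky and Mottet proved that the constraint satisfaction problem (CSP) of every finite-signature first-order reduct of a structure with unary relations is in P or NP-complete. We show that this fails for unary functions, unless P = NP. Every problem in NP is polynomial-time Turing equivalent to the CSP of a finite-signature first-order reduct of $(\mathbb Q;\,x+1,\,2x)$. The same holds over every field for any two non-commuting invertible affine maps, provided that one of the slopes is not a root of unity. The templates have totally symmetric polymorphisms of all arities. Assuming P ≠ NP, we deduce that for infinite fields $K$ of positive characteristic and $\alpha\ne0$, the reducts of $(K;\,x+1,\,\alpha x)$ have a dichotomy exactly when $\alpha$ is a root of unity. A variant of the construction applies to every semigroup with a named element of infinite order.

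## 1. Introduction

A constraint satisfaction problem asks whether variables can be given values that meet a list of local conditions. Over a finite domain, every such problem with a fixed finite set of relations is in P or NP-complete. This was conjectured by Feder and Vardi [12] and proved by Bulatov [11] and Zhuk [18]. Over infinite domains, every decision problem is polynomial-time Turing equivalent to a CSP [5]. Classification projects therefore fix a simple base structure and allow only the relations that are definable in it.

Bodirsky and Mottet [9] obtained a dichotomy for all base structures that consist of unary relations. They asked whether a classification is possible over $(\mathbb Z;+,\le)$, $(\mathbb Q;+,\le,1)$ or $(\mathbb R;+,\times)$. A much smaller step from their class is to allow unary *functions*, and the known results in this direction are dichotomies. There is one for the integers with successor, and even with order [8, 16]. Pieper [16] proved dichotomies over two further kinds of graphs of bounded degree, the triangular lattice and the regular trees. Bodor [10] extended the theorem of [9] to all $\omega$-categorical monadically stable structures.

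In this paper we show that two unary functions already produce all of NP. To state the results, write $L^\wedge$ for the problem of deciding whether all words in a given finite list belong to the language $L$. The problems $L$ and $L^\wedge$ are polynomial-time Turing equivalent. We call a structure $\mathbb B$ *NP-rich* if for every $L\subsetneq\{0,1\}^*$ in NP there is a finite-signature first-order reduct $\mathbb A$ of $\mathbb B$ such that $\mathrm{CSP}(\mathbb A)$ and $L^\wedge$ are polynomial-time many-one equivalent. The passage to $L^\wedge$ reflects the fact that a list of CSP instances can be combined into one by disjoint union.

**Theorem 1.1.** *Let $K$ be a field, and let $f,g\colon K\to K$ be invertible affine maps that do not commute. Suppose that the slope of $f$ is not a root of unity. Then $(K;f,g)$ is NP-rich, and the reducts that witness this can be chosen to have totally symmetric polymorphisms of all arities. In particular, this holds for $(\mathbb Q;\,x+1,\,2x)$.*

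We comment on the place of this theorem among the classification projects.

1. The structure $(\mathbb Q;x+1,2x)$ is model-theoretically very tame. It is definable in $(\mathbb Q;+,1)$, so it is strongly minimal and has a decidable theory. Its Gaifman graph has degree at most four, so it is monadically stable [15]. Thus these properties together cannot replace $\omega$-categoricity in Bodor's theorem, unless P = NP. In the other direction, stability and $\omega$-categoricity together still allow undecidable CSPs [4].

2. Our relations are positive Boolean combinations of linear equations with at most two variables each. They use neither an order nor the sum of two variables. They are definable in $(\mathbb Q;+,\le,1)$, and the same construction works in every field of characteristic zero. By contrast, the semilinear templates that *contain* addition have a dichotomy [13].

3. A structure with a binary symmetric polymorphism has no h1 clone homomorphism to the projections in the sense of [3]. Hence the algebraic condition that accounts for all hardness in [9] holds for none of our templates, not even the NP-complete ones.

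The proof of Theorem 1.1 divides by the slope, so it does not apply to the integers. A binary operation can take the place of this division.

**Theorem 1.2.** *Let $(G;\cdot)$ be a semigroup, and let $g\in G$ have pairwise distinct positive powers. Then $(G;\cdot,g)$ is NP-rich. In particular, $(\mathbb Z;+,1)$ is NP-rich.*

This covers $(\mathbb Z;+,\le)$, the remaining structure in the question of [9]. It also shows that, unless P = NP, the dichotomy for reducts of $(\mathbb Z;+,1)$ that contain addition [7] does not extend to all reducts.

**Corollary 1.3.** *Assume that P ≠ NP. All reducts below have a finite signature.*

1. *Each structure in Theorems 1.1 and 1.2 has a first-order reduct whose CSP is in NP, but is neither in P nor NP-complete.*
2. *Given the formulas that define a reduct of $(\mathbb Q;x+1,2x)$, it is undecidable whether its CSP is in P.*
3. *Let $K$ be an infinite field of positive characteristic and $\alpha\in K\setminus\{0\}$. The CSP of every first-order reduct of $(K;x+1,\alpha x)$ is in P or NP-complete if, and only if, $\alpha$ is a root of unity.*

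Earlier results of this kind build the language $L$ into the template, either directly [5] or by defining it in $(\mathbb Z;+,\times)$ [6]. This is not possible here, since every definable subset of $(\mathbb Q;x+1,2x)$ is finite or cofinite. The computation has to be spelled out by the instance. The difficulty is that an instance may combine pieces of different computations, or impose its own conditions on the witness, and in this way ask questions that are harder than $L$.

Our strategy is as follows. One field element stores an entire tape. Affine maps can move along this tape and write on it, but cannot read it (Section 3). To read, we write the next configuration from scratch and compare it with the current one. Every tape is a public word with one hidden bit per cell. We give rules under which an instance determines all public words, but can impose only the intended tests on the hidden bits (Section 4). We turn these rules into definable relations (Section 5) and prove the two reductions (Section 6). Section 7 contains the proofs of Theorem 1.2 and Corollary 1.3.

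Some ingredients have precedents. Feder and Vardi [12], in their encodings of NP into fragments of SNP, already let the instance describe a computation while the solution supplies the nondeterministic choices. Groups as write-only memory are familiar from automata theory [14]. The Baumslag–Solitar and lamplighter groups, which our affine maps generate in the basic cases, have been used to simulate machines in tiling problems [1, 2].

## 2. Notation

A *first-order reduct* of $\mathbb B$ is a relational structure on the same domain whose relations are first-order definable in $\mathbb B$ without parameters. For a structure $\mathbb A$ with a finite relational signature, an instance of $\mathrm{CSP}(\mathbb A)$ is a finite conjunction of atomic formulas, called *constraints*. The question is whether it is satisfiable in $\mathbb A$. Equality constraints can be removed by identifying variables, so we ignore them.

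A *polymorphism* of $\mathbb A$ is a homomorphism $\mathbb A^n\to\mathbb A$. It is *totally symmetric* if its value depends only on the set of its arguments. The symmetric difference of sets is denoted by $\triangle$, and the empty word by $\varepsilon$. Positions in a word are called *cells* and are numbered from $1$.

## 3. Tapes in a Field

We first normalise the base structure. Let $f,g$ be as in Theorem 1.1, and let $\alpha$ be the slope of $f$. Since $\alpha\neq1$, the map $f$ has a unique fixed point $x_0$. The commutator $fgf^{-1}g^{-1}$ is a translation $x\mapsto x+\tau$ with $\tau\ne0$. In the coordinate $(x-x_0)/\tau$, these two maps become multiplication by $\alpha$ and addition of $1$. It therefore suffices to treat
$$\mathbb B=(K;\ x+1,\ \alpha x),\qquad \alpha\neq 0\text{ not a root of unity.}$$

In $\mathbb B$, the element $0$ is definable as the fixed point of $\alpha x$. Translation by $\alpha^j$ is definable for every $j\in\mathbb Z$, because $x+\alpha^j=\alpha^j(\alpha^{-j}x+1)$. Hence all equations
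$$y=\alpha^kx+c\quad\text{and}\quad x=c\qquad(k\in\mathbb Z,\ c\in\mathbb Z[\alpha,\alpha^{-1}])\tag{1}$$
are definable in $\mathbb B$.

**Lemma 3.1.** *There is a positive power $\beta$ of $\alpha$ with the following property. If a finite sum $\sum_{j\in\mathbb Z}n_j\beta^j$ with $n_j\in\{-2,\dots,2\}$ vanishes, then every $n_j$ is even. In characteristic zero, every $n_j$ is then $0$.*

*Proof.* If $\alpha$ is transcendental over the prime field, take $\beta=\alpha$. Every $n_j$ then vanishes in $K$, which gives the claim.

Otherwise $K$ has characteristic zero, since non-zero elements that are algebraic over a finite field are roots of unity. There is an absolute value on $\mathbb Q(\alpha)$ with $|\alpha|>1$. If $\alpha$ is not an algebraic integer, a non-archimedean one has this property. If it is, we use Kronecker's theorem: a non-zero algebraic integer whose complex conjugates all have modulus at most $1$ is a root of unity.

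Let $\mu$ and $\nu$ be the minimum and maximum of $|1|$ and $|2|$, and choose $\beta$ with $|\beta|>1+\nu/\mu$. If $j$ is largest with $n_j\neq0$, then
$$|n_j\beta^j|\ \ge\ \mu|\beta|^j\ >\ \frac{\nu|\beta|^j}{|\beta|-1}\ \ge\ \Big|\sum_{i<j}n_i\beta^i\Big|,$$
so the sum does not vanish. ∎

For $K=\mathbb Q$ and $\alpha=2$ we can take $\beta=4$.

Let $\Omega$ be a finite set of *marks*. Assign the values $1,\beta,\dots,\beta^{|\Omega|-1}$ bijectively to the marks, and write $c(a)$ for the value of $a$. Put $T=\beta^{|\Omega|}$. For a finite set $X\subseteq\Omega\times\mathbb Z$, let
$$[X]=\sum_{(a,j)\in X}c(a)\,T^j .$$
We call $j$ the *exponent* of the pair $(a,j)$.

**Lemma 3.2.** *If $[X]+[X']=[Y]+[Y']$, then $X\triangle Y=X'\triangle Y'$. In particular, $X\mapsto[X]$ is injective. In characteristic zero, the indicator functions even satisfy $1_X+1_{X'}=1_Y+1_{Y'}$.*

*Proof.* Distinct pairs $(a,j)$ give distinct powers $c(a)T^j$ of $\beta$. Apply Lemma 3.1 to the coefficients $1_X+1_{X'}-1_Y-1_{Y'}$. ∎

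Suppose that $\Omega$ contains an alphabet $\Sigma$ and a further mark $o$, the *origin*. For a word $w\in\Sigma^*$ and a *pointer* $i\in\mathbb Z$, define
$$X(w,i)=\{(o,i)\}\cup\{(w_j,\,i-j):1\le j\le|w|\},\qquad\langle w,i\rangle=[X(w,i)].$$
The set $X(w,i)$ determines $w$ and $i$, and has at most one pair with any given exponent. Cell $i$ has exponent $0$. Moving the pointer and appending a letter are affine maps:
$$\langle w,i+\eta\rangle=T^{\eta}\langle w,i\rangle,\qquad\langle wa,|w|+1\rangle=T\langle w,|w|\rangle+c(a).\tag{2}$$

**Example 3.3.** Let $\beta=4$ and $\Omega=\{o,a,b\}$, with values $1,4,16$, so that $T=64$. Then $\langle ab,1\rangle=64+4+\frac14$. No formula of $(\mathbb Q;x+1,2x)$ can tell, for all such numbers, which letter is under the pointer. But suppose that $u$ and $v$ are both known to be of the form $\langle w,i\rangle$, and that $v+4=u+16$. Then Lemma 3.2 shows that the letter under the pointer is $a$ in $u$ and $b$ in $v$, and that everything else agrees.

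## 4. A Calculus with Hidden Bits

Fix a language $L\subsetneq\{0,1\}^*$ in NP.

### 4.1. The machine

From $x\in\{0,1\}^*$ one can compute in polynomial time a list of clauses $C_1,\dots,C_m$ over Boolean variables $y_1,y_2,\dots$ such that:

- $C_1\wedge\dots\wedge C_{m-1}$ is satisfiable;
- $C_1\wedge\dots\wedge C_m$ is satisfiable if and only if $x\in L$.

Indeed, take a circuit that is satisfiable exactly when $x\in L$. List the clauses stating that every gate is evaluated correctly, and end with the unit clause for the output. We omit clauses that contain a variable with both signs.

For each $x$, fix an assignment $\sigma_x\colon\{1,2,\dots\}\to\{0,1\}$ that satisfies all clauses if $x\in L$, and all but the last otherwise. These assignments are used only in the analysis.

We use a deterministic one-tape machine $M$ that displays these clauses one after the other. It has a set $Q$ of states and a tape alphabet $\Gamma\supseteq\{\triangleright,0,1,\square,+,-\}$. Its head moves by one cell in every step. Put $\Delta=\Gamma\cup(Q\times\Gamma)$. The elements of $Q\times\Gamma$ are *head symbols*, and the *tape symbol* of both $\gamma$ and $(q,\gamma)$ is $\gamma$.

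A *configuration* is a word over $\Delta$ with exactly one head symbol. Its successor has the same length. There is no successor if $M$ halts or if the head would leave the word. The *initial configurations* with input $x$ are
$$\triangleright\,x\,\square^k\,(q_0,\square)\qquad(k\ge1).$$

Some states other than $q_0$ are *test states*. One of them is the halting state $q_f$. We choose $M$ so that it behaves as follows when an initial configuration is extended by infinitely many blanks on the right.

- **(M1)** It never changes the tape symbols $\triangleright x\square$ in the first $|x|+2$ cells, and never moves to the left of them.
- **(M2)** Exactly $m$ configurations of the run have a test state. In the $j$th of them, cell $|x|+2+\ell$ holds $+$ if $y_\ell$ is a literal of $C_j$, and holds $-$ if $\neg y_\ell$ is a literal of $C_j$. No other cell holds $+$ or $-$. The state is $q_f$ exactly for $j=m$.
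- **(M3)** It first walks to $\triangleright$ without changing the tape, and then halts within a number of steps polynomial in $|x|$.

Such a machine simply does its calculations to the right of the cells used for the display. The run from a finite initial configuration is an initial part of the run just described. It is the whole run once $k$ exceeds a suitable polynomial in $|x|$.

### 4.2. Facts and rules

We attach one bit to every cell, so let $\Sigma=\Delta\times\{0,1\}$. A word $w\in\Sigma^*$ consists of its *public word* $\bar w\in\Delta^*$ and its string of *bits*. A letter $(d,b)$ is *true* if the tape symbol of $d$ is $+$ and $b=1$, or if it is $-$ and $b=0$. Let $\mathrm{val}(w)$ be $1$ if $w$ has a true letter, and $0$ otherwise.

A *fact* is a triple $(s,w,i)$, where $w\in\Sigma^*$, $i\in\mathbb Z$, and $s$ is one of the seven *sorts* $\mathsf I,\mathsf J,\mathsf W_0,\mathsf W_1,\mathsf H_0,\mathsf H_1,\mathsf R$. The *valid* facts are the following.

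- $(\mathsf I,w,|w|)$ with $\bar w\in\triangleright\{0,1\}^*$.
- $(\mathsf J,w,|w|)$ with $\bar w\in\triangleright\{0,1\}^*\square\square^*$.
- $(\mathsf W_t,w,|w|)$ with $t=\mathrm{val}(w)$.
- $(\mathsf H_t,w,i)$ with $t=\mathrm{val}(w)$ and arbitrary $i$.
- $(\mathsf R,w,i)$, where $\bar w$ has its head in cell $i$ and is reached by a run from an initial configuration. We require that every configuration with a test state in this run, up to and including $\bar w$, has a true letter when it is equipped with the bits of $w$.

The finitely many *rules* are listed below. An *application* of a rule is an instance of the displayed pattern in which all premises are valid.

| Rule | Premises | Conclusion |
|---|---|---|
| $\mathrm{start}_{\mathsf I}$ | none | $(\mathsf I,(\triangleright,0),1)$ |
| $\mathrm{start}_{\mathsf W}$ | none | $(\mathsf W_0,\varepsilon,0)$ |
| $\mathrm{init}_{s,d,s'}$ | $(s,w,i)$ | $(s',w(d,b),i+1)$ |
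| $\mathrm{write}_d$ | $(\mathsf W_t,w,i)$ | $(\mathsf W_{t'},w(d,b),i+1)$ |
| $\mathrm{close}$ | $(\mathsf W_t,w,i)$ | $(\mathsf H_t,w,i)$ |
| $\mathrm{left}$ | $(\mathsf H_t,w,i)$ | $(\mathsf H_t,w,i-1)$ |
| $\mathrm{step}$ | $(\mathsf R,w,i)$, $(\mathsf H_t,w',i)$ | $(\mathsf R,w',i+\eta)$ |

The side conditions are as follows.

- There is one init rule for each of the triples $(\mathsf I,0,\mathsf I)$, $(\mathsf I,1,\mathsf I)$, $(\mathsf I,\square,\mathsf J)$, $(\mathsf J,\square,\mathsf J)$ and $(\mathsf J,(q_0,\square),\mathsf R)$.
- There is one write rule for each $d\in\Delta$, and $t'=\max(t,\mathrm{val}((d,b)))$.
- In step, $\bar w'$ is the successor of $\bar w$, the head moves by $\eta\in\{-1,1\}$, and $w$ and $w'$ have the same bits. If $\bar w'$ has a test state, then $t=1$.

The name of a rule never specifies the bit $b$ or the index $t$.

**Lemma 4.1.** *The conclusion of every application is valid. If $(\mathsf R,w,i)$ is valid and $\bar w$ has input $x$ and state $q_f$, then $x\in L$.*

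*Proof.* For rules other than step, the first claim is immediate from the definitions. An application of step extends a run by one configuration and keeps the bits. If the new configuration has a test state, then $\mathrm{val}(w')=t=1$, as required.

For the second claim, give $y_\ell$ the bit in cell $|x|+2+\ell$ of $w$, or $0$ if there is no such cell. By (M2), the run has displayed all clauses. By validity, this assignment satisfies each of them. ∎

### 4.3. Shadows

The *shadow* of a fact $(s,w,i)$ is $(\bar s,\bar w,i)$, where $\bar s$ is $s$ with any index erased. A triple $(\bar s,p,i)$ with $p\in\Delta^*$ is a *possible shadow* if it satisfies the definition of validity with all conditions on bits and indices removed. For example, $(\mathsf R,p,i)$ is possible if $p$ is reachable from an initial configuration and has its head in cell $i$. We call this shadow *final for $x$* if, moreover, $p$ has input $x$ and state $q_f$.

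Erase the bits and indices from the rules, together with the side conditions that mention them. Each rule then becomes a partial *function* from tuples of possible shadows to possible shadows, computable in polynomial time. In every application, this function maps the shadows of the premises to the shadow of the conclusion.

The next lemma is a converse in which all shadows are lifted at once. It is the reason why combining pieces of different computations does no harm.

**Lemma 4.2.** *There is a map $\lambda\colon\Delta^*\to\Sigma^*$ with $\overline{\lambda(p)}=p$ that has the following property. Define the lift of a possible shadow $(\bar s,p,i)$ to be $(s,\lambda(p),i)$, where $s$ has index $\mathrm{val}(\lambda(p))$ if $\bar s\in\{\mathsf W,\mathsf H\}$. Suppose that a rule maps some possible shadows to a shadow that is not final for any $x\notin L$. Then the lifts form an application of this rule.*

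*Proof.* Suppose that the tape symbols of $p$ begin with $\triangleright x\square$ for some $x\in\{0,1\}^*$, which is then unique. Attach the bit $\sigma_x(\ell)$ to each cell $|x|+2+\ell$ with $\ell\ge1$. In all other cases attach the bit $0$. This defines $\lambda(p)$.

The bit in a cell depends only on the part of $p$ up to that cell, so $\lambda(pd)$ extends $\lambda(p)$. Also $\lambda(\triangleright)=(\triangleright,0)$. The lift of a possible shadow whose sort is not $\mathsf R$ is always valid. This proves the claim for all rules except step.

For step, let $p$ be a reachable configuration with input $x$ and successor $p'$. By (M1), $\lambda$ gives the same bits to all configurations of the run. The clauses displayed up to $p$ are among $C_1,\dots,C_{m-1}$, so they are satisfied by $\sigma_x$. Hence the lifted premise of sort $\mathsf R$ is valid.

If $p'$ has a test state, then it displays a clause $C_j$. By assumption, $j<m$ or $x\in L$. In both cases $\sigma_x$ satisfies $C_j$, and so $\mathrm{val}(\lambda(p'))=1$. ∎

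## 5. The Template

### 5.1. Codes of facts

We apply Section 3 to the set $\Omega$ that consists of $\Sigma$, the origin $o$, the seven sorts, and one more mark $e$. For a sort $s$ and $u\in K$, write
$$s(u)=\big(u,\ u+c(e),\ u+c(s)\big)\in K^3 .$$
The *code* of a fact $(s,w,i)$ is $s(\langle w,i\rangle)$. Let $S\subseteq K$ be the set of all entries of codes of valid facts. The set $S$ need not be definable.

Every element of $S$ has the form $[X(w,i)\cup Z]$, where $Z$ is $\emptyset$, $\{(e,0)\}$, or $\{(s,0)\}$ for a sort $s$. We call a pair in $Z$ a *tag*. By Lemma 3.2, the element determines $w$, $i$ and $Z$, and $0=[\emptyset]$ is not in $S$.

The next lemma says that a fact cannot be forged from the entries of other facts.

**Lemma 5.1.** *If all three entries of $s(u)$ lie in $S$, then $s(u)$ is the code of a valid fact of sort $s$.*

*Proof.* Write the entries as $[X_0],[X_1],[X_2]$. By Lemma 3.2,
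$$X_0\triangle X_1=\{(e,0)\},\qquad X_0\triangle X_2=\{(s,0)\}.$$
Each of the three sets has at most one tag. A tag of $X_0$ would therefore have to equal both $(e,0)$ and $(s,0)$. So $X_0=X(w,i)$ for some $w$ and $i$, and $X_2=X(w,i)\cup\{(s,0)\}$. The element $[X_2]$ can belong to $S$ only as the third entry of the code of $(s,w,i)$. Hence this fact is valid. ∎

### 5.2. The relations

For a rule $r$ with $k$ premises we define a relation $\rho_r\subseteq K^{3k+3}$. The first $3k$ entries of a tuple are its *premise entries*, and the last three are its *conclusion entries*.

For a start rule, $\rho_r$ contains just the code of the conclusion. For the other rules, it consists of all tuples of the following form, where $u,v\in K$, $b,t\in\{0,1\}$, and $t'$ is as in the write rule.

| Rule $r$ | Tuples of $\rho_r$ |
|---|---|
| $\mathrm{init}_{s,d,s'}$ | $\big(s(u),\ s'(Tu+c(d,b))\big)$ |
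| $\mathrm{write}_d$ | $\big(\mathsf W_t(u),\ \mathsf W_{t'}(Tu+c(d,b))\big)$ |
| $\mathrm{close}$ | $\big(\mathsf W_t(u),\ \mathsf H_t(u)\big)$ |
| $\mathrm{left}$ | $\big(\mathsf H_t(u),\ \mathsf H_t(T^{-1}u)\big)$ |
| $\mathrm{step}$ | $\big(\mathsf R(u),\ \mathsf H_t(v),\ \mathsf R(T^\eta v)\big)$ |

In the last row, we require that there are a transition $(q,\gamma)\mapsto(q',\gamma',\eta)$ of $M$, a symbol $\delta\in\Gamma$ and bits $b_1,b_2$ such that $t=1$ if $q'$ is a test state, and
$$v+c(a_1)+c(a_2)T^{-\eta}=u+c(a_1')+c(a_2')T^{-\eta},\tag{3}$$
where
$$a_1=((q,\gamma),b_1),\quad a_1'=(\gamma',b_1),\quad a_2=(\delta,b_2),\quad a_2'=((q',\delta),b_2).$$

**Lemma 5.2.** *The tuples of $\rho_r$ whose premise entries all lie in $S$ are exactly the codes of the applications of $r$. In particular, their conclusion entries lie in $S$.*

*Proof.* The code of an application belongs to $\rho_r$ by (2). For step we also use that cells $i$ and $i+\eta$ have exponents $0$ and $-\eta$, which gives (3).

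Conversely, take a tuple of $\rho_r$ with premise entries in $S$. By Lemma 5.1, its premise triples are codes of valid facts of the indicated sorts. For rules other than step the claim follows from (2), since valid facts of sorts $\mathsf I$, $\mathsf J$ and $\mathsf W_t$ have pointer $|w|$.

For step, let the premises be $(\mathsf R,w,i)$ and $(\mathsf H_t,w',i')$. Lemma 3.2 and (3) give
$$X(w,i)\,\triangle\,X(w',i')=\{(a_1,0),\ (a_1',0),\ (a_2,-\eta),\ (a_2',-\eta)\}.$$
The origin has the same exponent in both sets, so $i=i'$. Each set has at most one pair per exponent. Therefore $w$ and $w'$ have the same length and agree outside cells $i$ and $i+\eta$, and
$$\{w_i,w'_i\}=\{a_1,a_1'\},\qquad\{w_{i+\eta},w'_{i+\eta}\}=\{a_2,a_2'\}.$$
The only head symbol of $\bar w$ is in cell $i$. This forces $w_i=a_1$ and $w_{i+\eta}=a_2$. Hence $\bar w'$ is the successor of $\bar w$, and the bits agree. The condition on $t$ is part of the definition of $\rho_r$, and $T^\eta v=\langle w',i+\eta\rangle$. So the tuple codes an application.

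The last claim follows from Lemma 4.1. ∎

**Definition 5.3.** The structure $\mathbb A_L$ has domain $K$ and, for every rule $r$, the relation
$$\hat\rho_r=\rho_r\ \cup\ \{\text{all tuples in which some premise entry is }0\}.$$

The signature is finite. Each relation is defined by a finite disjunction of conjunctions of equations of the form (1). Thus $\mathbb A_L$ is a first-order reduct of $\mathbb B$. The value $0$ will switch off the parts of an instance that are not derived from the start rules.

## 6. Reducts of Unary Algebras

### 6.1. From the CSP to the language

We give each element of $S$ a *label*. The three entries of the code of a valid fact with shadow $(\bar s,p,i)$ have the labels
$$(\mathrm{none},p,i),\qquad(e,p,i),\qquad(\bar s,p,i).$$
This is well defined, since an element of $S$ determines its word, pointer and tag. For any shadow $(\bar s,p,i)$, we call this triple *the labels of the shadow*.

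**Proposition 6.1.** *There is a polynomial-time many-one reduction from $\mathrm{CSP}(\mathbb A_L)$ to $L^\wedge$.*

*Proof.* Let $\Phi$ be an instance. Initially no variable has a label. As long as there is an unprocessed constraint all of whose premise variables have labels, we process it as follows. Constraints for start rules can always be processed.

1. Check that each triple of premise variables carries the labels of a shadow.
2. Check that the rule is defined on these shadows, and compute the resulting shadow.
3. Give the labels of the resulting shadow to the three conclusion variables.

The procedure *fails* if a check fails or if a variable receives two different labels. In that case it outputs a fixed word outside $L$. Otherwise it outputs the list of all $x$ such that some resulting shadow is final for $x$.

By induction, all shadows that occur are possible, because the third label of a premise was produced as the third label of an earlier resulting shadow. Each constraint is processed at most once. The lengths of all words and the absolute values of all pointers are bounded by the number of constraints. Hence the procedure runs in polynomial time.

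*($\Phi$ satisfiable implies that the output is in $L^\wedge$.)* Let $h$ be a solution. We show by induction that the procedure does not fail, and that every labelled variable has a value in $S$ with that label.

Consider the next constraint to be processed, say for the rule $r$. Its premise values lie in $S$, so they are non-zero, and its tuple of values belongs to $\rho_r$. By Lemma 5.2, this tuple codes an application. So both checks succeed, and the conclusion values lie in $S$ and have the labels assigned in step 3. No conflict arises, since an element of $S$ has only one label.

In particular, every resulting shadow is the shadow of a valid fact. By Lemma 4.1, every word in the output belongs to $L$.

*(The output is in $L^\wedge$ implies $\Phi$ satisfiable.)* In this case the procedure has not failed, and no resulting shadow is final for a word outside $L$. Give every unlabelled variable the value $0$. To a variable with label $(\mathrm{none},p,i)$, $(e,p,i)$ or $(\bar s,p,i)$, give the value
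$$\langle\lambda(p),i\rangle,\qquad\langle\lambda(p),i\rangle+c(e),\qquad\text{or}\qquad\langle\lambda(p),i\rangle+c(s),$$
respectively, where $s$ is the sort of the lift of $(\bar s,p,i)$.

The values in a processed constraint are the codes of the lifts of its shadows. By Lemmas 4.2 and 5.2, they satisfy the constraint. An unprocessed constraint has an unlabelled premise variable. This variable has value $0$, so that constraint is satisfied too. ∎

### 6.2. From the language to the CSP

**Proposition 6.2.** *There is a polynomial-time many-one reduction from $L^\wedge$ to $\mathrm{CSP}(\mathbb A_L)$.*

*Proof.* Given $x$, choose an initial configuration of polynomial length on which $M$ reaches $q_f$. Compute the run $p_0,\dots,p_N$, and let $i_j$ be the position of the head in $p_j$. We derive the shadows $(\mathsf R,p_j,i_j)$ in order.

The first is obtained from $\mathrm{start}_{\mathsf I}$ and the init rules. Suppose that $(\mathsf R,p_j,i_j)$ has been derived. Use $\mathrm{start}_{\mathsf W}$ and the write rules to spell $p_{j+1}$. Apply close, and then left until the pointer is $i_j$. Now step yields $(\mathsf R,p_{j+1},i_{j+1})$.

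This derivation has polynomial length. For each use of a rule, create three fresh conclusion variables and one constraint that links them to the variables of its premises. Call the resulting instance $\Phi_x$.

On $\Phi_x$, the procedure of Proposition 6.1 does not fail, and it outputs just $x$. Hence $\Phi_x$ is satisfiable if and only if $x\in L$. For a list of words, take the disjoint union of these instances. ∎

### 6.3. Polymorphisms

**Proposition 6.3.** *The structure $\mathbb A_L$ has a totally symmetric polymorphism of every arity $n\ge1$.*

*Proof.* An element of $S$ is determined by its label and its string of bits. If $u_1,\dots,u_n$ lie in $S$ and have the same label, let $F(u_1,\dots,u_n)$ be the one whose string of bits is lexicographically least. Otherwise let $F(u_1,\dots,u_n)=0$. This operation is totally symmetric.

Apply $F$ coordinatewise to $n$ tuples of $\hat\rho_r$. If some premise entry of the result is $0$, then the result is in $\hat\rho_r$.

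Otherwise, by Lemma 5.2, all $n$ tuples code applications of $r$. Their premises have the same shadows, and hence so do their conclusions. In an application, the bits of each premise form a prefix of the bits of the conclusion, and the length of this prefix is determined by the shadow. So a tuple whose conclusion has the least string of bits has the least string in every coordinate. The result is this tuple. ∎

*Proof of Theorem 1.1.* By Section 3, it suffices to treat $(K;x+1,\alpha x)$. The structure $\mathbb A_L$ is a finite-signature first-order reduct of it. Propositions 6.1, 6.2 and 6.3 give the required properties. ∎

## 7. Semigroups and Consequences

*Proof of Theorem 1.2.* We first work in $\mathbb Q$ with $\beta=4$ and $c(o)=1$, and modify the calculus so that all codes are positive integers.

Remove the sorts $\mathsf H_t$ and the rules close and left. Valid facts of sort $\mathsf R$ now have pointer $|w|$, wherever the head is. Add a sort $\mathsf E$, with valid facts $(\mathsf E,\varepsilon,j)$ for $j\ge0$. Note that $\langle\varepsilon,j\rangle=T^j$.

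Add a start rule with conclusion $(\mathsf E,\varepsilon,0)$, and a rule that derives $(\mathsf E,\varepsilon,j+1)$ from $(\mathsf E,\varepsilon,j)$. The relation of the latter consists of the tuples $(\mathsf E(z),\mathsf E(Tz))$.

The rule step now derives $(\mathsf R,w',|w|)$ from the three premises
$$(\mathsf R,w,|w|),\qquad(\mathsf W_t,w',|w|),\qquad(\mathsf E,\varepsilon,j).$$
Its side conditions are as before, and in addition the two cells that change must be $|w|-j-1$ and $|w|-j$. Its relation consists of the tuples $(\mathsf R(u),\mathsf W_t(v),\mathsf E(z),\mathsf R(v))$ with
$$v+\big(Tc(a_1)+c(a_2)\big)z=u+\big(Tc(a_1')+c(a_2')\big)z.\tag{4}$$
Here $a_1a_2\to a_1'a_2'$ ranges over the finitely many replacements of two adjacent letters that carry out a transition of $M$ and keep the bits. We require $t=1$ if the new state is a test state.

We check Lemma 5.2 for this relation. Codes of applications clearly satisfy (4). Conversely, suppose that the premise entries lie in $S$. By Lemma 5.1, they code valid facts, with $u=\langle w,|w|\rangle$, $v=\langle w',|w'|\rangle$ and $z=T^j$. We have $a_1\ne a_1'$ and $a_2\ne a_2'$, because the head moves. By the last part of Lemma 3.2, the set $X(w,|w|)$ contains $(a_1,j+1)$ and $(a_2,j)$. Moreover, $X(w',|w'|)$ arises from it by replacing these pairs with $(a_1',j+1)$ and $(a_2',j)$. Thus the tuple codes an application.

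Lemmas 4.1 and 4.2 hold with the same proofs, since facts of sort $\mathsf E$ carry no bits.

Every element of $S$ is now a sum of distinct non-negative powers of $4$, so $2\notin S$. We use $2$ in place of $0$ in Definition 5.3 and in Proposition 6.1.

All defining equations have positive integer coefficients on both sides, so they can be read in $G$. A constant $n$ becomes $g^n$, a term $nu$ becomes $u^n$, and a sum becomes a product in the written order. This defines a first-order reduct of $(G;\cdot,g)$.

Identify each positive integer $n$ with $g^n$. If the premise entries of a tuple in $\rho_r$ are powers of $g$, then so are its conclusion entries, and the equations have their original meaning. Hence Lemma 5.2 holds in $G$, and the proof of Proposition 6.1 applies unchanged. In Proposition 6.2, we replace the uses of close and left by a derivation of the required fact of sort $\mathsf E$. ∎

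*Proof of Corollary 1.3.* (1) By Ladner's theorem [17], if P ≠ NP then some $L\in\mathrm{NP}\setminus\mathrm P$ is not NP-hard, even under polynomial-time Turing reductions. Apply Theorem 1.1 or 1.2 to $L$.

(2) Given a Turing machine $N$, let $L_N$ consist of the codes $x$ of satisfiable Boolean formulas such that $N$ halts on the empty input within $|x|$ steps. If $N$ does not halt, then $L_N$ is empty. If $N$ halts, then $L_N$ differs from SAT in finitely many words and is NP-complete. The machine $M$ of Section 4.1, and hence the formulas defining $\mathbb A_{L_N}$, can be computed from $N$. So $\mathrm{CSP}(\mathbb A_{L_N})$ is in P exactly when $N$ does not halt.

(3) If $\alpha$ is not a root of unity, then $x+1$ and $\alpha x$ do not commute, and (1) applies.

Otherwise $\alpha$ generates a finite subfield $F$. Both maps then belong to the finite group of maps $x\mapsto ax+b$ with $a,b\in F$ and $a\neq0$. The structure is thus a disjoint union of finite substructures of bounded size. These have finitely many isomorphism types, so its theory is $\omega$-categorical. Every expansion by unary predicates still has components of bounded size, and is therefore stable. So the structure is monadically stable.

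Both properties pass to first-order reducts, and taking a countable elementary substructure does not change the CSP. Finally, the CSP of every finite-signature $\omega$-categorical monadically stable structure is in P or NP-complete, by Bodor's theorem [10, Theorem 5.0.1]. ∎

## 8. Future Work

We do not know whether Corollary 1.3(3) also holds in characteristic zero. When $\alpha$ is a root of unity, the maps $x+1$ and $\alpha x$ generate a group of polynomial growth, which leaves no room for a tape. A first case to study is $(\mathbb Z;x+1,0)$, whose reducts already give all finite-domain CSPs.

Exponential growth alone is not enough for our proof. The binary tree $(\mathbb N_{>0};2x,2x+1)$ allows words to be written, but no single constraint can express that two words differ only in two cells far from their ends. Whether its reducts have a dichotomy is open. The same question can be asked for $(\mathbb Z;x+1,2x)$, which is covered by neither of our theorems.
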